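# MARKOVIAN UP-AND-DOWN EXPERIMENTATION THAT SETTLES ON TWO LEVELS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $F$ be an unknown distribution function and let $0<\alpha<1$. Trials are made one at a time at integer levels $x_1,x_2,\dots$. Given the past, the response $y_n$ is 1 with probability $F(x_n)$ and 0 otherwise. We wish to locate $\theta=\inf\{x:F(x)\ge\alpha\}$. Let $k$ be the integer for which

$$F(k)<\alpha\le F(k+1),$$

so that $k<\theta\le k+1$. Trials at integer levels cannot place $\theta$ more precisely than this. We call $B=B(F)=\{k,k+1\}$ the *bracket*.

Derman [6] moved one step up or down after each trial, according to the last response and the toss of a coin. For $F$ strictly increasing on $[\theta-1,\theta+1]$, he showed that with probability one the most frequent level is eventually within one unit of $\theta$. The levels themselves do not converge: if $0<F<1$, a fixed fraction of the trials falls outside $B$. Later Markovian designs [2], [9], [10], [15] improve the stationary distribution but keep this defect. Procedures that avoid it accumulate the data. Mukerjee [13], who also weakened Derman's assumptions, fits an isotonic regression; Dupač and Herkenrath [8] carry a real-valued Robbins–Monro iterate; and interval designs [14] use the response frequencies at each level.

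In this note we show that nothing need be accumulated if the rule may depend on the number of the trial. Call a rule *memoryless* if, given the past, the law of $x_{n+1}$ depends only on $n$, $x_n$ and $y_n$. Call it an *up-and-down* rule if $|x_{n+1}-x_n|\le1$. Let $T=\sup\{n:x_n\notin B\}$, with $T=0$ if no trial falls outside $B$. The rule *settles* for $F$ if $P_F(T<\infty)=1$. We construct a non-randomized memoryless up-and-down rule which settles for every $F$. We also show that, at every $F$, its tail exponent for $T$ is the best that such a rule can have.

The procedure is as follows. The trials are grouped, in a way fixed in advance, into consecutive *tests*. A test has an integer *site* $h$, a direction (down or up) and a length $r\ge1$, and it occupies $r+1$ trials. Put $x_1=c_1=0$. If trial $n$ belongs to a test with site $h$, put

$$c_{n+1}=\begin{cases}x_{n+1},&x_{n+1}\le h,\\ x_{n+1}-1,&x_{n+1}>h.\end{cases}\tag{1}$$

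We call $c_n$ the *index*. It is a function of $n$ and $x_n$, and $x_n\in\{c_n,c_n+1\}$. Our estimate of $\theta$ is $\theta_n=c_n+\frac12$.

Let $z=h$ in a down test and $z=h+1$ in an up test. At the first trial of a test the response is ignored, and $x_{n+1}$ is $c_n$, $z$ or $c_n+1$ according as $c_n<h$, $c_n=h$ or $c_n>h$. At each of the other $r$ trials, $x_{n+1}=x_n$ unless $x_n=z$. If $x_n=z$, then

$$\begin{array}{lll}
\text{down test:}&x_{n+1}=h+1&\text{if }y_n=0,\\
&x_{n+1}=h&\text{if }y_n=1\text{ and the trial is not the last},\\
&x_{n+1}=h-1&\text{if }y_n=1\text{ and the trial is the last};\\[4pt]
\text{up test:}&x_{n+1}=h&\text{if }y_n=1,\\
&x_{n+1}=h+1&\text{if }y_n=0\text{ and the trial is not the last},\\
&x_{n+1}=h+2&\text{if }y_n=0\text{ and the trial is the last}.
\end{array}\tag{2}$$

It remains to list the tests. For $u=1,2,\dots$ put

$$r_u=1+\left\lfloor\frac{u-\sqrt u}{\log_2(1/\alpha)}\right\rfloor,\qquad r'_u=1+\left\lfloor\frac{u+\sqrt u}{\log_2(1/(1-\alpha))}\right\rfloor .$$

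For $s=1,2,\dots$ put

$$R_s=2^{s-\lceil\sqrt s\,\rceil},\qquad u(s,h)=s-\lceil\log_2\max(|h|,1)\rceil .$$

The sequence $R_s$ is non-decreasing, and $u(s,h)\ge\sqrt s$ when $|h|\le R_s$. The tests come in stages $s=1,2,\dots$. Writing $u=u(s,h)$, stage $s$ consists of

- a batch of $2^u$ down tests of length $r_u$ at each of the sites $h=R_s,R_s-1,\dots,-R_s+1$, in this order, followed by
- a batch of $2^u$ up tests of length $r'_u$ at each of the sites $h=-R_s,\dots,R_s-1$, in this order.

This is a memoryless up-and-down rule, and it depends only on $\alpha$. With the convention $\log0=-\infty$, define

$$\kappa_1=\frac{\log F(k)}{\log\alpha},\qquad \kappa_2=\frac{\log(1-F(k+1))}{\log(1-\alpha)},\qquad \gamma(F)=\min(\kappa_1,\kappa_2)-1 .$$

Then $\kappa_1>1$ and $\kappa_2\ge1$, and $\gamma(F)>0$ unless $F(k+1)=\alpha$. We shall prove the following results.

**THEOREM 1.** *For the rule above and every distribution function $F$,*

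$$P_F\big(x_n\in B\text{ and }\theta_n=k+\tfrac12\text{ for all large }n\big)=1 .$$

*Moreover, if $0<\beta<\gamma(F)$ and $\epsilon>0$, then for all $n\ge1$*

$$P_F(T>n)\le C\,n^{\epsilon}\left(\frac{1+|k|}{n}\right)^{\beta},\tag{3}$$

*where $C$ depends only on $\alpha,\beta,\epsilon,F(k)$ and $F(k+1)$.*

Thus Derman's hypothesis on $F$ is dropped, the error bound is reduced from 1 to $\frac12$, the estimate needs only $n$ and $x_n$, and only finitely many trials fall outside the bracket. When $\gamma(F)>0$, (3) also shows that a distant bracket is found in about $|k|^{1+o(1)}$ trials. Every up-and-down rule started at 0 has $T\ge|k|-1$.

If the rate (3) is given up, almost all the trials can be made at a single level.

**COROLLARY.** *Let $0\le g(n)\le\sqrt n$ and $g(n)\to\infty$. There is a memoryless up-and-down rule which settles for every $F$ and for which, with probability one, at most $g(n)+O(1)$ of the first $n$ trials are made at levels other than $\lceil\theta\rceil$. In particular, the most frequent level equals $\lceil\theta\rceil$ for all large $n$.*

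The exponent $\gamma(F)$ cannot be improved at any $F$.

**THEOREM 2.** *Consider a memoryless rule, possibly randomized and with steps of any size. Suppose that under every distribution function $G$ it visits $B(G)$ infinitely often with probability one. Then for every $F$ and every $\beta>\gamma(F)$, $P_F(T>n)$ is not $O(n^{-\beta})$.*

When long steps are allowed, we can also find the best exponent for the probability that a given trial is misplaced.

**THEOREM 3.** *There is a memoryless rule, with steps of unrestricted size, which for every $F$ settles and satisfies $P_F(x_n\notin B)=O(n^{-\beta})$ for all $\beta<1+\gamma(F)$. In particular, its expected total number of trials outside $B$ is finite whenever $F(k+1)>\alpha$. No rule satisfying the hypothesis of Theorem 2 has $P_F(x_n\notin B)=O(n^{-\beta})$ for any $F$ and $\beta>1+\gamma(F)$.*

Derman's rule has three properties that ours lacks. None of them can be kept.

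**THEOREM 4.** *A memoryless rule fails to settle for some $F$ if it has any one of the following properties:*

(i) *the law of $x_{n+1}$ given $x_n$ and $y_n$ does not depend on $n$;*

(ii) *the law of $x_{n+1}-x_n$ given $x_n$ and $y_n$ does not depend on $x_n$;*

(iii) *$x_{n+1}\ne x_n$ always.*

The gain over the long-memory procedures lies in what has to be remembered, not in speed. With unlimited memory, error probabilities can be exponentially small (see [3] for finitely many levels). Theorem 2 gives the exact price of settling without memory. We do not know the best exponent in Theorem 3 for steps of at most one unit.

The use of a clock and of ever longer runs in place of counting is due to Cover [4]. Koplowitz [12] showed that $m+1$ states are necessary and sufficient for testing $m$ hypotheses, and (1) follows his economy of one state for each answer and one to spare. In those papers the state is a separate register with no effect on the observations. Here the only state is the level. It determines the law of the next response, it moves by at most one unit, and it must itself eventually be correct while the infinitely many other brackets are tested. Theorem 4(i) is the familiar obstruction for time-invariant rules [11], and Lemma 3 is an argument of [7]. Results of the same kind as the Corollary are known for procedures with unlimited memory, in dose finding [1] and in bandit problems [5].

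**2. Three lemmas.** Consider first the rule of Theorem 1. By (1), the first trial of a test does not change the index. By (1) and (2), the remaining trials change it only if it equals the site $h$. In that case a down test lowers it by one with probability $F(h)^r$, and an up test raises it by one with probability $(1-F(h+1))^r$. Otherwise it stays at $h$ throughout the test. In particular, the index lies in $[-R_s,R_s]$ during stage $s$.

Let $n_s$ be the number of trials in stages $1,\dots,s$. A test in stage $s$ occupies $O(s)$ trials, and $2^{u(s,h)}\le2^s/\max(|h|,1)$. Summing over the sites gives

$$n_s\le C_0\,s^22^s,\tag{4}$$

where $C_0$ depends only on $\alpha$. Put

$$L_u=2^u\big\{F(k)^{r_u}+(1-F(k+1))^{r'_u}\big\}.$$

From the definitions of $r_u$ and $r'_u$,

$$L_u\le2^{\,u-\kappa_1(u-\sqrt u)}+2^{\,u-\kappa_2(u+\sqrt u)},\tag{5}$$

where a term is omitted if its $\kappa_i$ is infinite. Hence $\sum_u L_u<\infty$ for every $F$, and $L_u=O(2^{-\beta u})$ for every $\beta<\gamma(F)$.

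**LEMMA 1.** *There is an $\eta>0$, depending only on $\alpha$ and $F(k)$, such that whenever $R_s>|k|$,*

$$P_F(c_n\ne k\text{ for some }n>n_s)\le2^{s+2}\exp\big(-\eta\,2^{s^{1/4}}\big)+\sum_{u\ge u(s,k)}L_u .\tag{6}$$

*Proof.* Write $1-F(k)=(1-\alpha)^\lambda$, where $0\le\lambda<1$. For $h>k$,

$$2^uF(h)^{r_u}\ge2^u\alpha^{r_u}\ge\alpha\,2^{\sqrt u}.$$

For $h<k$,

$$2^u(1-F(h+1))^{r'_u}\ge2^u(1-F(k))^{r'_u}\ge(1-\alpha)\,2^{\,u-\lambda(u+\sqrt u)}.$$

Choose $\eta>0$ so that both right-hand sides are at least $\eta2^{\sqrt u}$ for all $u\ge1$.

Say that a down batch at a site $h>k$, or an up batch at a site $h<k$, *fails* if the index equals $h$ both at its beginning and at its end. A given batch of stage $s$ fails with probability at most $\exp(-\eta2^{\sqrt u})$, where $u=u(s,h)\ge\sqrt s$. There are $4R_s\le2^{s+2}$ batches in the stage. Thus the first term of (6) bounds the probability that some batch of stage $s$ fails. Since $u(s+1,k)=u(s,k)+1$, the second term bounds the probability that some test in stage $s$ or later moves the index away from $k$.

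Suppose that neither event occurs. At the start of stage $s$ the index is at most $R_s$. By induction on $h=R_s,\dots,k+1$, it is at most $h-1$ after the down batch at $h$. Hence it lies in $[-R_s,k]$ when the up batches begin. By induction on $h=-R_s,\dots,k-1$, it lies in $[h+1,k]$ after the up batch at $h$. It therefore reaches $k$ during stage $s$ and never leaves. The lemma is proved.

The next lemma compares the exits of two chains from a set of two points.

**LEMMA 2.** *Let $\kappa>1$, $0<\rho\le1$, and let $B$ be a set of two integers. Let two Markov chains on the integers, with transition kernels $P_t$ and $Q_t$, start at time $m$ from the same point of $B$. Suppose that for all $t\ge m$, all $x\in B$ and all sets $A$,*

$$P_t(x,A)\ge\rho\,Q_t(x,A),\qquad P_t(x,A)\ge Q_t(x,A)^\kappa.\tag{7}$$

*Let $e_t$ and $f_t$ be the respective probabilities that the first exit from $B$ occurs at time $t+1$. If $\sum_te_t\le\frac12$, then $e_t\ge\rho\,2^{-2\kappa-1}f_t^\kappa$ for all $t\ge m$.*

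*Proof.* Let $\mu_t(x)$ and $\nu_t(x)$ be the respective probabilities of being at $x$ at time $t$ without having left $B$. Name the points of $B$ as $a_t,b_t$ so that $\mu_t(a_t)\ge\mu_t(b_t)$. Then $\mu_t(a_t)\ge\frac14$ for all $t$, and $\nu_m(b_m)=0$. We claim that

$$\mu_t(x)\ge\frac\rho4\left(\frac{\nu_t(x)}2\right)^{\kappa}\qquad(x\in B).\tag{8}$$

This is clear for $x=a_t$. For $x=b_t$, fix $t$ and put $\delta=\nu_t(b_t)/2$. We may assume $\delta>0$, so that $t>m$. For $m\le i\le t$ let

$$\Pi_i=\prod_{j=i}^{t-1}Q_j(b_j,b_{j+1}),\qquad\Pi_t=1 .$$

Let $i$ be the largest index with $\Pi_i\le\delta$, or $i=m$ if there is none. Then $i<t$, $\nu_i(b_i)\Pi_i\le\delta$, and $\Pi_{j+1}>\delta$ for $i\le j<t$. Decomposing according to the last time $j\ge i$ at which the chain is at $a_j$, we have

$$2\delta=\nu_i(b_i)\Pi_i+\sum_{j=i}^{t-1}\nu_j(a_j)\,Q_j(a_j,b_{j+1})\,\Pi_{j+1}.$$

Hence $\sum_{j=i}^{t-1}Q_j(a_j,b_{j+1})\Pi_{j+1}\ge\delta$. The same decomposition for the first chain, together with (7), gives

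$$\mu_t(b_t)\ge\frac\rho4\sum_{j=i}^{t-1}Q_j(a_j,b_{j+1})\,\Pi_{j+1}^{\kappa}\ge\frac\rho4\,\delta^{\kappa-1}\cdot\delta .$$

This proves (8). By (7), (8) and convexity,

$$e_t=\sum_{x\in B}\mu_t(x)P_t(x,B^c)\ge\rho\,2^{-\kappa-2}\sum_{x\in B}\big(\nu_t(x)Q_t(x,B^c)\big)^\kappa\ge\rho\,2^{-2\kappa-1}f_t^\kappa .$$

The lemma is proved.

For a general memoryless rule, let $K_n(x,y;A)$ be the probability that $x_{n+1}\in A$ given $x_n=x$ and $y_n=y$. Under $F$ the levels form a Markov chain with kernels

$$P_n(x,A)=F(x)K_n(x,1;A)+(1-F(x))K_n(x,0;A).\tag{9}$$

We write $Q_n$ for the kernels under a second distribution function $G$.

**LEMMA 3.** *Let $F$ and $G$ take values in $(0,1)$, and let $(z_n)_{n\ge m}$ be a fixed bounded sequence of integers. If a memoryless rule has $P_F(x_n=z_n\text{ for all }n\ge m)>0$, then the same holds under $G$.*

*Proof.* By (9), the same transitions have positive probability under $F$ and $G$. Thus $P_G(x_m=z_m)>0$ and $Q_n(z_n,z_{n+1})>0$ for all $n\ge m$. Since $(z_n)$ is bounded, (9) also gives a constant $C$ with

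$$1-Q_n(z_n,z_{n+1})\le C\{1-P_n(z_n,z_{n+1})\}.$$

The right side is summable because $\prod_n P_n(z_n,z_{n+1})>0$. Hence $\prod_n Q_n(z_n,z_{n+1})>0$, and the lemma follows.

**3. Application of the lemmas.**

*Proof of Theorem 1.* The right side of (6) tends to 0 as $s\to\infty$. So with probability one $c_n=k$ for all large $n$, and $c_n=k$ implies $x_n\in B$. This is the first assertion.

For (3), put $D=\max(|k|,1)$ and let $s$ be the largest integer with $C_0s^22^s\le n$. The finitely many $n$ for which there is no such $s\ge1$ are covered by enlarging $C$. By (4), $n_s\le n$.

Suppose first that $R_s>|k|$. The first term of (6) is $O(2^{-\beta s})$. By (5) and the inequality $2^{-u(s,k)}\le2D/2^s$, the second term is $O((D/2^s)^\beta)$. Suppose next that $R_s\le|k|$. Then $1\le2^{\beta\lceil\sqrt s\,\rceil}(D/2^s)^\beta$. In both cases

$$P_F(T>n)\le C_1\,2^{\beta\sqrt s}\,(D/2^s)^\beta,$$

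where $C_1$ depends only on $\alpha,\beta,F(k)$ and $F(k+1)$. Since $s=O(\log n)$ and $2^s>n/(2C_0(s+1)^2)$, (3) follows.

*Proof of the Corollary.* Insert a pause before each stage. During a pause the responses are ignored, $x_{n+1}=c_n+1$, and $c_{n+1}=x_{n+1}-1$. A pause does not change the index, so with probability one the index is still eventually $k$.

Let $n_s$ count only the trials belonging to tests. Make the pause before stage $s$ so long that $g(n)\ge n_s$ for all $n$ beyond its end. Then at most $g(n)$ of the first $n$ trials belong to tests. Once the index has become $k$ for good, every trial of a pause is followed by a trial at $k+1=\lceil\theta\rceil$. This proves the Corollary.

Taking $x_{n+1}=c_n$ and $c_{n+1}=x_{n+1}$ in the pauses gives the same result for $k$, the highest level with $F<\alpha$. By Lemma 3, $g$ cannot be replaced by a constant.

*Proof of Theorem 2.* Suppose that $\beta>\gamma(F)$ and $P_F(T>n)\le Cn^{-\beta}$ for all $n$. We construct $G$ by changing $F$ at two integers, and extend it as a step function.

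If $\kappa_2\le\kappa_1$, then $F(k+1)<1$. Choose $q\in(F(k),\alpha)$ so close to $\alpha$ that

$$\kappa=\frac{\log(1-F(k+1))}{\log(1-q)}<\beta+1,$$

and put $G(k+1)=G(k+2)=q$. Then $B(G)=\{k+2,k+3\}$.

If $\kappa_1<\kappa_2$, then $F(k)>0$ and $F(k+1)>\alpha$. Choose $q\in(\alpha,F(k+1))$ so close to $\alpha$ that

$$\kappa=\frac{\log F(k)}{\log q}<\beta+1,$$

and put $G(k-1)=G(k)=q$. Then $B(G)=\{k-2,k-1\}$.

In either case $\kappa>1$, and $B(G)$ is disjoint from $B=B(F)$. Also, $F$ and $G$ differ at just one point $x$ of $B$. There one of the two responses has some probability $\pi\in(0,1)$ under $G$ and probability $\pi^\kappa$ under $F$.

We verify (7) with $\rho=\pi^{\kappa-1}$. It is trivial at the other point of $B$. Let $w$ and $w'$ be the probabilities that the rule moves from $x$ into $A$ after the response just named and after the other response. Then

$$Q_t(x,A)=w\pi+w'(1-\pi),\qquad P_t(x,A)=w\pi^\kappa+w'(1-\pi^\kappa),$$

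so $P_t(x,A)\ge\rho\,Q_t(x,A)$. If $w\le w'$, then $P_t(x,A)\ge Q_t(x,A)\ge Q_t(x,A)^\kappa$. If $w>w'$, Jensen's inequality gives

$$Q_t(x,A)^\kappa=\{w'\cdot1+(w-w')\pi+(1-w)\cdot0\}^\kappa\le w'+(w-w')\pi^\kappa=P_t(x,A).$$

Take $m$ so large that $P_F(T\ge m)\le\frac16$, and choose $x^*\in B$ with $P_F(x_m=x^*)\ge\frac13$. Start both chains from $x^*$ at time $m$. For $n\ge m$,

$$\sum_{t\ge n}e_t\le3P_F(T>n)\le\min\big(\tfrac12,\,3Cn^{-\beta}\big).$$

By Lemma 2 and Hölder's inequality,

$$\sum_{n\le t<2n}f_t\le C_2\,n^{1-1/\kappa}\Big(\sum_{t\ge n}e_t\Big)^{1/\kappa}\le C_3\,n^{-(\beta+1-\kappa)/\kappa},$$

where $C_2$ and $C_3$ do not depend on $m$ or $n$. Sum this over $n=m,2m,4m,\dots$. Since $\kappa<\beta+1$, we obtain $\sum_{t\ge m}f_t<1$ when $m$ is large enough.

Every response that is possible under $F$ is possible under $G$, so $P_G(x_m=x^*)>0$. Hence under $G$ there is positive probability that $x_n\in B$ for all $n\ge m$. This contradicts the hypothesis, and the theorem is proved.

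*Proof of Theorem 3.* If $P_F(x_n\notin B)=O(n^{-\beta})$ with $\beta>1+\gamma(F)$, then $P_F(T>n)=O(n^{1-\beta})$, contrary to Theorem 2. This proves the last assertion.

For the construction, we append a *check* to every test of the rule of Theorem 1. In stage $s$ put $\ell=s^2$ and $\epsilon_s=s^{-1/4}$. Choose distinct *storage levels* $w(i,j)<-R_s$ for $0\le j\le i\le\ell$. No index uses these levels during stage $s$. During a test with site $h$ and its check, we assign the index $h$ to all of them.

At the last trial of a test, the move to $h-1$ or $h+2$ in (2) is replaced by a move to $w(0,0)$. Note that after this trial the level cannot be $z$. The check then devotes two trials to each pair $(i,j)$ with $0\le j\le i<\ell$, in lexicographic order. At the first, the level changes to $z$ if it is $w(i,j)$. At the second, it changes to $w(i+1,j+y_n)$ if it is $z$. All other levels are left unchanged. Thus a walk which enters $w(0,0)$ arrives at $w(\ell,j)$, where $j$ is the number of ones in $\ell$ fresh responses at $z$.

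One more trial ends the check. From $w(\ell,j)$, a down test moves to $h-1$ if $j\ge(\alpha-\epsilon_s)\ell$, and to $h+1$ otherwise. An up test moves to $h+2$ if $j<(\alpha-\epsilon_s)\ell$, and to $h$ otherwise. Other levels are again left unchanged. The rule is memoryless, and now $n_s=O(s^52^s)$.

Let $s$ be so large that $R_s>|k|$ and $F(k)\le\alpha-2\epsilon_s$. By Hoeffding's inequality, $j/\ell$ deviates from $F(z)$ by $\epsilon_s$ or more in a given direction with probability at most $\exp(-2s^{3/2})$. So a check confirms a move of the index towards $k$ with probability at least $\frac12$, and a move away from $k$ with probability at most $\exp(-2s^{3/2})$. The proof of Lemma 1 now gives

$$P_F(c_n\ne k\text{ for some }n>n_s)\le2^{s+2}\exp\big(-\tfrac12\eta\,2^{s^{1/4}}\big)+\exp(-2s^{3/2})\sum_uL_u,\tag{10}$$

which is $O(2^{-Ms})$ for every $M$.

While the index is $k$, the level lies outside $B$ only when it is in storage after a test at site $k$. The expected number of entries into storage from such tests is at most $\sum_u L_u<\infty$. Hence the rule settles.

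Now let trial $n-1$ belong to stage $s+1$, and put $u=u(s+1,k)$. The probability that $x_n$ is in storage after a test at site $k$ is at most $2^{-u}L_u$, since only the current test can have put it there. By (5), this is $O(2^{-\beta s})$ for every $\beta<1+\gamma(F)$. Adding (10) and using $2^s\ge n^{1-o(1)}$, we obtain $P_F(x_n\notin B)=O(n^{-\beta})$ for every such $\beta$. If $F(k+1)>\alpha$, we may take $\beta>1$, and these probabilities are summable. The theorem is proved.

*Proof of Theorem 4.* Take $F$ and $G$ with values in $(0,1)$ and with disjoint brackets. Suppose that the rule settles for $F$, and let $B=B(F)$. In each case we show that under $G$ the levels eventually stay in $B$ with positive probability, so that the rule does not settle for $G$.

In case (i) the chain is homogeneous, and under $F$ it eventually stays in the finite set $B$. So $B$ contains a closed class which is reached with positive probability. By (9), this class is also closed and reachable under $G$.

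In case (iii) the levels eventually alternate between $k$ and $k+1$ under $F$. Hence some fixed alternating sequence is followed from some fixed time on with positive probability, and Lemma 3 applies.

In case (ii), let $(X_n)$ and $(X'_n)$ be independent copies of the levels under $F$. Let $\sigma_n^+$ be the probability of a positive step at trial $n$, summed over the two responses. Define $\sigma_n^-$ likewise for negative steps, and put $\sigma_n=\max(\sigma_n^+,\sigma_n^-)$. Let $E_n$ be the event that $\{X_n,X'_n\}=B$.

On $E_n$, the conditional probability given the past that some copy leaves $B$ at this step is at least $\sigma_n\min_{x\in B}\min(F(x),1-F(x))$. The conditional probability that some copy moves is at most $4\sigma_n$. We use Lévy's form of the Borel–Cantelli lemma: with probability one, infinitely many of a sequence of adapted events occur if and only if the sum of their conditional probabilities diverges. There are only finitely many exits from $B$, so $\sum_n\sigma_n1_{E_n}<\infty$. Therefore there are only finitely many $n$ at which $E_n$ holds and some copy moves.

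It follows that, with probability one, either both copies are eventually constant or $X_n=X'_n$ for all large $n$. If the first alternative has positive probability, Lemma 3 applies to a constant sequence in $B$. Otherwise, for some $m$, two independent copies of $(x_n)_{n\ge m}$ coincide with positive probability. The law of this sequence then has an atom. The atom is a sequence which eventually lies in $B$, and Lemma 3 applies again. The theorem is proved.
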